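# Secure Mode Distinguishability under Sparse Attacks: Precise Quantifiers and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiore, De Santis and Di Benedetto (2017) stated a geometric criterion for telling apart two modes of a discrete-time linear switching system whose sensors and actuators are under sparse attack. We give a short, self-contained proof, based on the state reached after one step. We use the quantifiers that underlie their argument: for fixed initial states, the response of either mode to a generic input and a generic actuator attack cannot be imitated by the other mode, whatever the remaining attacks. The proof also gives the sharp bound $2n+1$ on the number of samples needed for modes of order $n$. If both actuator attacks are taken to be generic, as in their printed definition, the criterion is still sufficient, but it is not necessary in general. For that reading we give a counterexample and the exact criterion.

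*Keywords:* switching systems, mode distinguishability, sparse attacks, controlled invariant subspaces.

## 1. Introduction

A Cyber-Physical System that moves among several operating conditions is naturally modeled as a switching system. When the active mode is not measured, it must be inferred from the continuous input and output. These signals travel over a network, where an adversary may alter a few of their components by arbitrary amounts. One then needs to know whether the adversary can make one mode look like another.

For uncorrupted signals, distinguishability under generic inputs is characterized in De Santis (2011) and surveyed in De Santis and Di Benedetto (2016). In Gómez-Gutiérrez et al. (2012), continuous-time modes with partially unknown inputs are compared through the geometry of an augmented system. For a single linear system, state estimation under sparse attacks is studied in Fawzi et al. (2014) and Showkatbakhsh et al. (2020).

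The two subjects meet in Fiore et al. (2017), hereafter FDD. Their main result, Theorem 9, characterizes secure distinguishability by two subspace non-inclusions. Their argument introduces a set $\Omega$, an auxiliary maximal subspace $\Omega^*$ and a block Toeplitz equation, and relates them through two propositions. The first proposition is false as stated (Example 7 below). The second passes from equality of finitely many output samples to the existence of $\Omega^*$ without proof. We know of no other proof of the theorem, although we have not examined the full text of the related accounts in Fiore et al. (2018) and De Santis and Di Benedetto (2023).

*Contribution.* We prove the criterion without any of these auxiliary objects, using only the subspace $\mathcal W$ that appears in its statement. Equal outputs force the state at time $1$ into $\mathcal W$, and the criterion says precisely that this is a nontrivial constraint on the first input sample. If the criterion fails, the adversary can keep the state in $\mathcal W$ forever. The proof covers all system matrices and sparsity levels. It does not need FDD's standing assumption that the nominal modes are distinguishable, and it gives the optimal general horizon.

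One correction to the statement is unavoidable. Definition 5 of FDD takes both actuator attacks to be generic, whereas their argument lets one attack be chosen in response to the other. We prove the equivalence in the latter sense, with the initial states fixed first. In the former sense we prove the "if" part, disprove the "only if" part, and give the condition that replaces it. The two senses coincide when only sensors are attacked.

The tools are classical. Proposition 3 is the invariant subspace algorithm of Basile and Marro (1992) and Wonham (1985), reproved here. The attack used for necessity is the usual compensation of a measured disturbance (Bhattacharyya (1974); see also Marro and Ntogramatzidis (2005)). The removal of $2\sigma$ sensors comes from Fawzi et al. (2014).

Section 2 sets up the problem, and Section 3 contains the whole proof. Section 4 treats jointly generic actuator attacks. Section 5 gives examples showing that the quantifiers and the horizon cannot be improved.

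*Notation.* A signal is *supported in* an index set $\Delta$ if its components outside $\Delta$ vanish at all times. It is *$s$-sparse* if it is supported in a set of at most $s$ indexes. On a finite time interval the $s$-sparse signals form a finite union of subspaces, to which we give the induced topology. As in FDD, a property holds *generically* if it holds on a dense set. The matrix $\overline M_\Gamma$ is $M$ without the rows indexed by $\Gamma$. A matrix with no columns has image $\{0\}$.

## 2. Problem Formulation

Consider two modes $S_i$ and $S_j$, driven by the same input, with no switching during the observation:

$$
\begin{aligned}
x_k(t+1)&=A_kx_k(t)+B_k[u(t)+v_k(t)],\qquad x_k(0)=x_{0k},\\
y_k(t)&=C_kx_k(t)+w_k(t),\qquad k=i,j.
\end{aligned}\tag{1}
$$

Here $x_k(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $y_k(t)\in\mathbb R^p$.

**Assumption 1.** The actuator attacks $v_i,v_j$ are $\rho$-sparse and the sensor attacks $w_i,w_j$ are $\sigma$-sparse, where $0\le\rho<m$ and $0\le\sigma<p$.

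Fix a horizon $\tau\ge2$ and initial states $x_0=(x_{0i},x_{0j})$. Inputs and actuator attacks are taken on $[0,\tau-2]$. We call the pair $(u,v_i)$ *imitable* if there are attacks $v_j,w_i,w_j$ for which $y_i=y_j$ on $[0,\tau-1]$. Imitable pairs $(u,v_j)$ are defined by exchanging $i$ and $j$.

**Definition 2.** $S_i$ and $S_j$ are *$\sigma\rho$-securely distinguishable* if there is a $\tau$ such that, for every $x_0$, a generic pair $(u,v_i)$ is not imitable and a generic pair $(u,v_j)$ is not imitable.

Thus the initial states come first, then the input and one actuator attack, and then the other actuator attack. This is the order used for the set $\Omega$ in Definition 6 of FDD.

## 3. Controlled switching systems

Put

$$
x=\begin{bmatrix}x_i\\x_j\end{bmatrix},\quad
A=\begin{bmatrix}A_i&0\\0&A_j\end{bmatrix},\quad
B=\begin{bmatrix}B_i\\B_j\end{bmatrix},\quad
C=\begin{bmatrix}C_i&-C_j\end{bmatrix}.
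$$

A *tuple* $(\Gamma,\Delta_i,\Delta_j)$ consists of a set $\Gamma$ of at most $2\sigma$ sensors and sets $\Delta_i,\Delta_j$ of at most $\rho$ actuators each. Given a tuple, let $\widehat B_i$ consist of the columns of $\left[\begin{smallmatrix}B_i\\0\end{smallmatrix}\right]$ indexed by $\Delta_i$, and $\widehat B_j$ of the columns of $\left[\begin{smallmatrix}0\\B_j\end{smallmatrix}\right]$ indexed by $\Delta_j$. If $v_k$ is supported in $\Delta_k$ and $d_k$ lists its components there, we obtain the augmented system

$$
x(t+1)=Ax(t)+Bu(t)+\widehat B_id_i(t)+\widehat B_jd_j(t),\qquad
\overline y(t)=\overline C_\Gamma x(t).\tag{2}
$$

Write $E=[\,B\ \ \widehat B_i\ \ \widehat B_j\,]$. Let $\mathcal W$ be the largest subspace such that

$$
\mathcal W\subseteq\ker\overline C_\Gamma,\qquad
A\mathcal W\subseteq\mathcal W+\operatorname{Im}E.\tag{3}
$$

It exists because (3) is preserved under sums of subspaces. It depends on the tuple, and is the controlled invariant subspace denoted $\mathcal W_{ij,\Gamma}$ in FDD.

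We have $y_i-y_j=Cx+w_i-w_j$, and the differences of two $\sigma$-sparse signals are exactly the $2\sigma$-sparse signals. Hence, on any time interval,

$$
y_i=y_j\text{ for some }w_i,w_j
\iff
\overline C_\Gamma x=0\text{ for some }\Gamma\text{ with }|\Gamma|\le2\sigma.\tag{4}
$$

**Proposition 3.** *If a trajectory of (2) satisfies $\overline y(1)=\dots=\overline y(2n)=0$, then $x(1)\in\mathcal W$.*

**Proof.** Let $\mathcal V_r$ be the subspace of initial states from which some inputs $(u,d_i,d_j)$ make the first $r$ samples of $\overline y$ vanish. Since $\mathbb R^{2n}=\mathcal V_0\supseteq\mathcal V_1\supseteq\cdots$, we have $\mathcal V_r=\mathcal V_{r+1}$ for some $r\le2n$. Every state in $\mathcal V_{r+1}$ lies in $\ker\overline C_\Gamma$ and has a successor in $\mathcal V_r$. So $\mathcal V_r$ satisfies (3), and $x(1)\in\mathcal V_{2n}\subseteq\mathcal V_r\subseteq\mathcal W$. $\square$

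**Theorem 4** (the criterion of FDD, Theorem 9). *$S_i$ and $S_j$ are $\sigma\rho$-securely distinguishable, in the sense of Definition 2, if and only if every tuple satisfies*

$$
\begin{aligned}
\operatorname{Im}B+\operatorname{Im}\widehat B_i&\nsubseteq\mathcal W+\operatorname{Im}\widehat B_j,\\
\operatorname{Im}B+\operatorname{Im}\widehat B_j&\nsubseteq\mathcal W+\operatorname{Im}\widehat B_i.
\end{aligned}\tag{5}
$$

*In that case one can take $\tau=2n+1$.*

**Proof.** *Sufficiency.* Take $\tau=2n+1$, and fix $x_0$ and $\Delta_i$. Let $(u,v_i)$ be imitable, with $v_i$ supported in $\Delta_i$. By (4) and Proposition 3, $x(1)\in\mathcal W$ for some choice of $(\Gamma,\Delta_j)$. Therefore

$$
Ax_0+Bu(0)+\widehat B_id_i(0)\in\mathcal W+\operatorname{Im}\widehat B_j .
$$

By the first line of (5), this confines $(u(0),d_i(0))$ to a proper affine subspace. There are finitely many choices of $(\Gamma,\Delta_j)$, and a finite union of proper affine subspaces has dense complement. As $\Delta_i$ was arbitrary, a generic pair $(u,v_i)$ is not imitable. The second line of (5) gives the same for $(u,v_j)$.

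*Necessity.* By symmetry, suppose that the first line of (5) fails for some tuple. Together with (3), this gives

$$
A\mathcal W+\operatorname{Im}B\subseteq\mathcal W+\operatorname{Im}\widehat B_j .
$$

Start from $x_0=0$ with $d_i=0$. For any input, we can then choose $d_j(t)$ step by step so that $x(t)$ stays in $\mathcal W\subseteq\ker\overline C_\Gamma$. By (4), every pair $(u,0)$ is imitable, for every $\tau$, by a $v_j$ supported in $\Delta_j$.

Now choose $\Delta\supseteq\Delta_j$ with $|\Delta|=\rho$, and let $v_i$ be supported in $\Delta$. If $v_j$ imitates $(u+v_i,0)$, then $v_i+v_j$ is $\rho$-sparse and imitates $(u,v_i)$. In particular, all pairs $(u,v_i)$ in which the $\rho$ components of $v_i(0)$ indexed by $\Delta$ are nonzero are imitable. These pairs form a nonempty open set, so Definition 2 fails. $\square$

## 4. Jointly generic actuator attacks

This section is not needed for Theorem 4. It determines what holds when both actuator attacks are generic, as in the wording of Definition 5 of FDD.

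**Definition 5.** $S_i$ and $S_j$ are *jointly generically distinguishable* if there is a $\tau$ such that, for every $x_0$, a generic triple $(u,v_i,v_j)$ gives $y_i|_{[0,\tau-1]}\ne y_j|_{[0,\tau-1]}$ for all $w_i,w_j$.

**Proposition 6.** *$S_i$ and $S_j$ are jointly generically distinguishable if and only if*

$$
\operatorname{Im}E\nsubseteq\mathcal W\quad\text{for every tuple with }|\Delta_i|=|\Delta_j|=\rho.\tag{6}
$$

*In that case, for $\tau=4n+1$, one dense set of triples works for all $x_0$.*

**Proof.** Suppose that $\operatorname{Im}E\subseteq\mathcal W$ for such a tuple. By (3), every trajectory of (2) from $x_0=0$ stays in $\mathcal W$. By (4), the outputs can be made equal whenever $v_i$ and $v_j$ are supported in $\Delta_i$ and $\Delta_j$. Since $|\Delta_i|=|\Delta_j|=\rho$, these triples contain a nonempty open set, for every $\tau$.

Conversely, assume (6), fix such a tuple, and take $\tau=4n+1$. By the Cayley–Hamilton theorem, $\sum_{r=0}^{2n-1}A^r\operatorname{Im}E$ is $A$-invariant. It is not contained in $\mathcal W$, so by maximality it is not contained in $\ker\overline C_\Gamma$. Hence some impulse applied to (2) at time $0$, from the zero state, gives an output whose first nonzero sample occurs at a time at most $2n$.

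Delaying this impulse by $0,1,\dots,2n$ steps gives $2n+1$ responses on $[0,4n]$. They are linearly independent, because their first nonzero samples occur at different times. The free responses form a space of dimension at most $2n$. So the inputs $(u,d_i,d_j)$ whose forced response can be cancelled by some $x_0$ form a proper subspace. For each $(\Delta_i,\Delta_j)$, remove these subspaces for the finitely many $\Gamma$. What remains is dense and, by (4), works for all $x_0$. $\square$

Condition (5) implies (6), and the two are identical when $\rho=0$. So under Definition 5 the "if" part of FDD's theorem always holds, and the whole theorem holds when only sensors are attacked.

## 5. Examples

**Example 7** (under Definition 5, condition (5) is not necessary). Let $\sigma\ge0$ and $\rho\ge1$. Take $n=1$, $m=\rho+1$, $p=2\sigma+1$, and

$$
A_i=A_j=0,\quad B_i=[\,1\ \cdots\ 1\,],\quad B_j=2B_i,\quad C_i=C_j=[\,1\ \cdots\ 1\,]^\top .
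$$

For every tuple, $\mathcal W=\ker\overline C_\Gamma$ is spanned by $(1,1)^\top$, while $\operatorname{Im}B$ is spanned by $(1,2)^\top$. So (6) holds, and the modes satisfy Definition 5. A fortiori, they satisfy its variant in which the dense set may also depend on the sensor attacks. However, $\mathcal W+\operatorname{Im}\widehat B_j=\mathbb R^2$ whenever $\Delta_j\neq\emptyset$, so (5) fails.

The same example refutes Proposition 7 of FDD. That proposition asserts that a maximal subspace $\Omega^*\subseteq\ker\overline C_\Gamma$ with

$$
A\Omega^*+\operatorname{Im}[\,B\ \ \widehat B_i\,]\subseteq\Omega^*+\operatorname{Im}\widehat B_j
$$

exists only if $\operatorname{Im}[\,B\ \ \widehat B_i\,]\subseteq\mathcal W$. Here, for $\Delta_j\ne\emptyset$, $\Omega^*=\mathcal W$ is such a subspace, although $\operatorname{Im}B\nsubseteq\mathcal W$.

**Example 8** (in Definition 2, the initial states must come first). Let $\sigma=0$, $\rho=1$, $n=3$ and $m=p=2$. Writing $\xi$ for the state of a mode and $a=u+v_k$ for its corrupted input, give both modes the dynamics

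$$
\xi_1(t+1)=a_1(t),\qquad \xi_2(t+1)=a_2(t),\qquad \xi_3(t+1)=\xi_1(t).
$$

The output is $(\xi_3+\xi_2,\ \xi_2)$ for $S_i$ and $(\xi_3,\ \xi_2)$ for $S_j$. The equality $y_i(1)=y_j(1)$ forces

$$
u_2(0)+v_{i,2}(0)=u_2(0)+v_{j,2}(0)=x_{0j,1}-x_{0i,1}.
$$

Hence Definition 2 holds with $\tau=2$, and (5) holds by Theorem 4.

Now take any $x_{0i}$, any $u$ and any $v_i$ supported in $\{1\}$, and write $y_i=(\alpha,\beta)$. The choice

$$
x_{0j}=(\alpha(1),\beta(0),\alpha(0)),\qquad v_j(t)=(\alpha(t+2)-u_1(t),\ 0)
$$

gives $y_j=y_i$ at all times. So no single dense set of pairs works for all initial states. Choosing $x_{0j}$ after the input lets the attack act in advance, much as in disturbance decoupling with preview (Willems (1982)).

**Example 9** (the horizon $2n+1$ is sharp). Let $\sigma=\rho=0$ and $m=p=1$. Take realizations of order $n$ of the transfer functions $z^{-n}$ and $1/(z^n-1)=z^{-n}+z^{-2n}+\cdots$. Their forced responses agree on $[0,2n-1]$ and differ by $u(0)$ at time $2n$. So Definition 2 holds with $\tau=2n+1$, and $x_0=0$ shows that no smaller horizon works.

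Table 1 collects the results. Its upper right entry is a stronger property than Definition 2, so necessity there follows from Theorem 4.

*Table 1. Status of condition (5) in general. For $\rho=0$ it is necessary and sufficient in all four cases.*

| Generic signals | Dense set may depend on $x_0$ | One dense set for all $x_0$ |
|---|---|---|
| The input and either actuator attack, the other being arbitrary | Necessary and sufficient (Theorem 4) | Necessary, not sufficient (Example 8) |
| The input and both actuator attacks | Sufficient, not necessary (Proposition 6, Example 7) | Sufficient, not necessary (Proposition 6, Example 7) |

## 6. Conclusions

With the quantifiers of Definition 2, the criterion of FDD follows from one dimension count and one step of the state equation, and $2n+1$ samples suffice. Among the four readings in Table 1, this is the only one for which the criterion is an equivalence in general. When both actuator attacks are generic, the exact condition is (6).

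## References

Basile, G. and Marro, G. (1992). *Controlled and Conditioned Invariants in Linear System Theory*. Prentice Hall.

Bhattacharyya, S.P. (1974). Disturbance rejection in linear systems. *International Journal of Systems Science*, 5(7), 633–637.

De Santis, E. (2011). On location observability notions for switching systems. *Systems & Control Letters*, 60(10), 807–814.

De Santis, E. and Di Benedetto, M.D. (2016). Observability of hybrid dynamical systems. *Foundations and Trends in Systems and Control*, 3(4), 363–540.

De Santis, E. and Di Benedetto, M.D. (2023). *H-Systems: Observability, Diagnosability, and Predictability of Hybrid Dynamical Systems*. Springer.

Fawzi, H., Tabuada, P., and Diggavi, S. (2014). Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Transactions on Automatic Control*, 59(6), 1454–1467.

Fiore, G., De Santis, E., and Di Benedetto, M.D. (2017). Secure mode distinguishability for switching systems subject to sparse attacks. *IFAC World Congress*. Statement numbers refer to arXiv:1704.02737.

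Fiore, G., De Santis, E., and Di Benedetto, M.D. (2018). Secure diagnosability of hybrid dynamical systems. In *Diagnosability, Security and Safety of Hybrid Dynamic and Cyber-Physical Systems*. Springer.

Gómez-Gutiérrez, D., Ramírez-Treviño, A., Ruiz-León, J., and Di Gennaro, S. (2012). On the observability of continuous-time switched linear systems under partially unknown inputs. *IEEE Transactions on Automatic Control*, 57(3), 732–738.

Marro, G. and Ntogramatzidis, L. (2005). A feedforward compensation scheme for perfect decoupling of measurable input functions. *Kybernetika*, 41(1), 75–84.

Showkatbakhsh, M., Shoukry, Y., Diggavi, S., and Tabuada, P. (2020). Securing state estimation under sensor and actuator attacks: Theory and design. arXiv:1904.01869; journal version in *Automatica*, 116.

Willems, J.C. (1982). Feedforward control, PID control laws, and almost invariant subspaces. *Systems & Control Letters*, 1(4), 277–282.

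Wonham, W.M. (1985). *Linear Multivariable Control: A Geometric Approach*, 3rd edition. Springer.
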